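\documentclass[12pt,journal,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}

\begin{document}

\title{On the asymptotic optimality of linear generators for sliced Wasserstein GANs: a proof by sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sliced Wasserstein generative adversarial network (WGAN) fits a generator to data by comparing their one-dimensional projections. Huang, Shen, Huang, Lin and Lin showed that, for weakly dependent non-Gaussian data, an explicit linear generator drives the second-order sliced loss to zero as the dimension $d$ grows. Their proof rests on Reeves' conditional central limit theorem and on Carlson's special functions, and its extension to the unprojected loss uses multi-to-one-dimensional optimal transport. In this paper, we give an elementary proof that needs none of these tools. We sort the projections of a batch of independent data vectors, match them with a sorted Gaussian sample, and bound the cost by second moments. This one coupling handles both losses. It also removes the regularity assumption made for the unprojected loss and improves the error bound from $O(d^{-1/8})$ to $O(d^{-1/6})$.
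\end{abstract}

\section{Introduction}

A generative adversarial network (GAN) learns a map that turns noise into samples resembling the data \cite{Goodfellow}. The Wasserstein GAN (WGAN) measures the remaining mismatch by a transport cost \cite{WGAN}, and the sliced WGAN averages this cost over one-dimensional projections \cite{Deshpande}. Optimal generators are rarely known explicitly. For Gaussian data, a linear generator and quadratic cost, Feizi {\it et al.} \cite{Feizi} showed that the WGAN reduces to principal component analysis.

Huang {\it et al.} \cite{Huang} went beyond Gaussian data. Their main result \cite[Theorem 2]{Huang} gives an isotropic linear generator whose sliced loss vanishes in high dimension whenever the data coordinates are weakly dependent. The central difficulty is to show that most projections of the data are nearly Gaussian in quadratic transport cost. For this they invoke a theorem of Reeves \cite{Reeves}, which is proved by adding Gaussian noise, bounding a mutual information, and applying Talagrand's transport inequality. They then optimize the generator through Carlson's $R$ function and Schur convexity. An unprojected version \cite[Theorem 3]{Huang} further relies on the transport theory of \cite{CMP}.

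Earlier results offer two other ways to reach the limit. One can apply \cite[Corollary 1]{Nadjahi} with a Gaussian second distribution, but that corollary also depends on Reeves' theorem. Alternatively, one can start from the weak convergence of typical projections, due to Sudakov \cite{Sudakov} and Diaconis and Freedman \cite{DF}, which has a short proof in \cite{DZ}. That route requires passing from weak convergence of random measures to convergence in quadratic cost and then in mean, and it yields no rate. Faster rates are known in Kolmogorov distance \cite{BCG} and, for log-concave data, in first-order Wasserstein distance \cite{Hu}.

In this paper, we bound the loss directly, by writing down a coupling and estimating its cost. No limit theorem or result of optimal transport theory is used. The individual ingredients are known.
\begin{itemize}
\item Averaging the matchings of two random batches gives a coupling of the underlying laws. This is the basis of minibatch optimal transport \cite{Fatras,Boite}; see also \cite{Papp}.
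\item Gaussian projections of independent copies of the data have their normalized Gram matrix as conditional covariance. This is used with two copies in \cite{DF,DZ,Reeves}, a device that \cite{DZ} traces to Hoeffding, and with several copies and Stein's method in \cite{Wee}.
\item The weighted distribution-function bound that we use for sorted samples goes back to Ebralidze; see \cite{BL}. The passage from spherical to Gaussian directions appears in \cite[Proposition 1]{Nadjahi}.
\end{itemize}
Our contribution is to combine the first two ideas with a batch size that grows with the dimension, which we have not seen done. The facts needed from this list take a few lines each and are proved below. The problem is set up in Sec.~\ref{sec:problem}, the results are stated in Sec.~\ref{sec:main}, and Sec.~\ref{sec:proof} contains the entire proof of the main theorem. The appendices treat side results only.

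As for notation, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $\Phi$ is the cumulative distribution function (CDF) of $\N(0,1)$. For $a\in\R^n$, the vector $a^\uparrow$ lists the entries of $a$ in nondecreasing order. The set of couplings of two laws $\alpha$ and $\beta$ is $\Pi(\alpha,\beta)$.

\section{Problem Formulation}\label{sec:problem}

Let the data $X\in\R^d$ have law $\mu$, and put $\sigma^2:=\E\|X\|^2/d$. We assume $\sigma>0$, since otherwise the zero generator is exact. A linear generator outputs $\Theta Z$, where $\Theta\in\R^{d\times r}$ and $Z\sim\N(0,\bI_r)$. Let $\Omega$ be the unit sphere of $\R^d$, with uniform probability measure $d\omega$. In direction $\omega\in\Omega$, the data $\omega^TX$ has law $\mu_\omega$, and the generator output has law
\[
\nu^\Theta_\omega=\N(0,\|\Theta^T\omega\|^2).
\]
The second-order sliced loss $S$ and the unprojected loss $S'$ of \cite{Huang} are given by
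\begin{align}
S(\Theta)^2&:=\int_\Omega\ \inf_{\pi\in\Pi(\mu_\omega,\nu^\Theta_\omega)}\int |u-y|^2\,d\pi(u,y)\ d\omega,\label{eq:S}\\
S'(\Theta)^2&:=\int_\Omega\ \inf_{\pi\in\Pi(\mu,\nu^\Theta_\omega)}\int |\omega^Tx-y|^2\,d\pi(x,y)\ d\omega.\label{eq:Sprime}
\end{align}
A coupling in \eqref{eq:Sprime} projects to a coupling in \eqref{eq:S} with the same cost, so $S\le S'$. A sequence of generators is \emph{asymptotically optimal} if its loss tends to zero as $d\to\infty$. No generator, linear or not, can have a smaller limiting loss.

The data assumption in \cite{Huang} is that of \cite[Definition 1]{Nadjahi}. The vector $X=(X_1,\dots,X_d)$ is \emph{weakly dependent} if it consists of the first $d$ terms of a sequence of identically distributed, mean-zero random variables with finite fourth moment such that
\begin{equation}\label{eq:weak}
|\Cov(X_i,X_j)|\le K\rho(|i-j|),\qquad |\Cov(X_i^2,X_j^2)|\le K\rho(|i-j|).
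\end{equation}
Here $K\ge0$ is a constant, and $\rho\ge0$ is nonincreasing with $\sum_{k\ge0}\rho(k)\le\rho_\infty<\infty$. In this case $\sigma^2=\E X_1^2$ does not depend on $d$, and neither does
\[
\kappa:=2K\rho_\infty\max\{\sigma^{-2},\sigma^{-4}\}.
\]

Finally, let $g\sim\N(0,\bI_d/d)$ and define
\begin{equation}\label{eq:A}
A(\Theta):=\Big(\E\big[(\sigma-\|\Theta^Tg\|)^2\big]\Big)^{1/2},\qquad
c_d:=\sqrt{\frac d2}\,\frac{\Gamma(\frac{d+1}{2})}{\Gamma(\frac d2+1)}.
\end{equation}
The function $A$ is the Gaussian approximation of the loss that Huang {\it et al.} minimize to select their generator.

\begin{table}[!t]
\caption{Routes to the asymptotic optimality of the linear generator}\label{tab:compare}
\centering
\begin{tabular}{|c||p{9.3cm}|c|}
\hline
Route & Main tools & Rate\\
\hline
\cite{Huang} & Reeves' theorem, Carlson's $R$ function, Schur convexity, and \cite{CMP} for the unprojected loss & $d^{-1/8}$\\
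\hline
Via \cite{Nadjahi} & Reeves' theorem & $d^{-1/8}$\\
\hline
Via \cite{DF,DZ} & Weak convergence of random measures, its relation to transport cost, uniform integrability & None\\
\hline
Theorem \ref{thm:main} & Sorting, a matrix square root, second moments & $d^{-1/6}$\\
\hline
\end{tabular}
\end{table}

\section{Main Results}\label{sec:main}

We state the main theorem in Sec.~\ref{sec:sliced} and compare the ways of proving it in Table~\ref{tab:compare}. For completeness, Sec.~\ref{sec:one} covers the one remaining theorem of \cite{Huang}.

\subsection{Results for sliced WGANs in high dimension}\label{sec:sliced}

\begin{theorem}\label{thm:main}
Let $X$ be weakly dependent and $r\ge d$. Let $\Theta^*=\mathbf{U}\Lambda\mathbf{V}^T$, where $\mathbf{U},\mathbf{V}$ are orthogonal and
\begin{equation}\label{eq:theta}
\Lambda\Lambda^T=\frac{\Gamma(\frac{d+1}{2})^2}{2\Gamma(\frac d2+1)^2}\,\E\|X\|^2\,\bI_d=\sigma^2c_d^2\,\bI_d.
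\end{equation}
Then $1-c_d^2\le 2/d$ and
\begin{equation}\label{eq:main}
S(\Theta^*)\le S'(\Theta^*)\le\sigma\sqrt{1-c_d^2}+\sigma\big(4+\sqrt{2\kappa}\big)\,d^{-1/6}.
\end{equation}
Hence $\Theta^*Z$ is asymptotically optimal for both the sliced and the unprojected sliced WGAN. Moreover, the matrices $\Theta^*$ are exactly the minimizers of $A$.
\end{theorem}

Theorem~\ref{thm:main} contains \cite[Theorems 2 and 3]{Huang}. The bound obtained there has the same first term as \eqref{eq:main} and remainder $O(d^{-1/8})$. For $S'$, it is also assumed there that $\mu$ vanishes on hypersurfaces, which we do not need.

The idea of the proof is that $n\ll d$ independent data vectors are nearly orthogonal and have nearly equal lengths. Their projections on a Gaussian direction are therefore close to $n$ independent Gaussians. After sorting, they are close to any other sorted Gaussian sample of size $n$, and matching the two samples by rank couples the data with the generator. The two approximations account for the two error terms in the following lemma.

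\begin{lemma}\label{lem:coupling}
Let $X$ be any random vector with $0<\E\|X\|^4<\infty$, let $X'$ be an independent copy, and set
\[
\varepsilon:=\frac{\max\big\{\Var(\|X\|^2),\ \E[(X^TX')^2]\big\}}{\sigma^4d^2}.
\]
For every $\Theta\in\R^{d\times r}$ and every integer $n\ge1$,
\begin{equation}\label{eq:lemma}
S'(\Theta)\le A(\Theta)+\sigma\sqrt{n\varepsilon}+4\sigma n^{-1/4}.
\end{equation}
\end{lemma}

\begin{remark}\label{rem:reverse}
In the opposite direction, $S(\Theta)\ge A(\Theta)-\sigma\sqrt{2\varepsilon}$; see Appendix~\ref{app:reverse}. For weakly dependent data, both losses are thus within $O(d^{-1/6})$ of $A(\Theta)$, uniformly in $\Theta$. This sharpens the second-order gap in \cite[Lemma 1]{Huang}. We do not claim that the exponent $1/6$ is best possible.
\end{remark}

\subsection{Result for the classical WGAN in one dimension}\label{sec:one}

Let $d=1$ and $0<\Var(X)<\infty$, and suppose the CDF $F_\mu$ of $X$ is continuous and strictly increasing. Put
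\[
H_+:=\max\{\Phi^{-1}(F_\mu(X)),0\},\qquad H_-:=\min\{\Phi^{-1}(F_\mu(X)),0\},
\]
and $C_\pm:=\Cov(X,H_\pm)$.

\begin{proposition}\label{prop:relu}
Let $Z\sim\N(0,1)$. The quadratic transport cost between $X$ and $\theta_1+\theta_2\max\{Z,0\}$ is minimized exactly at
\[
\theta_1^*=\E X-\frac{\theta_2^*}{\sqrt{2\pi}},\qquad
\theta_2^*=\begin{cases}
\frac{2\pi}{\pi-1}\,C_+,&\text{if } C_+\ge C_-,\\
-\frac{2\pi}{\pi-1}\,C_-,&\text{if } C_+\le C_-.
\end{cases}
\]
\end{proposition}

These are the parameters of \cite[Theorem 1]{Huang}, and Appendix~\ref{app:relu} derives them by completing a square. The uniqueness asserted in \cite{Huang} requires $C_+\ne C_-$. When $C_+=C_-$, as for symmetric data, there are exactly two minimizers.

\section{The Proofs}\label{sec:proof}

We write $g=R\omega$, where $R=\|g\|$ is independent of the uniform direction $\omega\in\Omega$. Since $dR^2$ is chi-squared with $d$ degrees of freedom,
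\begin{equation}\label{eq:R}
\E R^2=1,\qquad \Var(R^2)=\frac2d,\qquad \E R=\sqrt{\frac2d}\,\frac{\Gamma(\frac{d+1}2)}{\Gamma(\frac d2)}=c_d.
\end{equation}

\subsection{Proof for Lemma \ref{lem:coupling}}

Let $\bX$ be an $n\times d$ matrix whose rows are independent copies of $X$. Let $\xi,\zeta\sim\N(0,\bI_n)$, and let $J$ be uniform on $\{1,\dots,n\}$. Take $\bX,\xi,\zeta,J,g$ independent. For random vectors $Y\in\R^n$ we use the norm $\|Y\|_*:=(\E\|Y\|^2/n)^{1/2}$.

\noindent{\bf Step 1: Match by rank.}
Fix $\omega\in\Omega$. Order the rows of $\bX$ by their projections on $\omega$, breaking ties by index, and let $\tilde X$ be the $J$-th row in this order. Whatever the order is, $\tilde X$ is a uniformly chosen row, so $\tilde X\sim\mu$. For the same reason, $\xi^\uparrow_J\sim\N(0,1)$. Thus $(\tilde X,\|\Theta^T\omega\|\,\xi^\uparrow_J)$ is admissible in \eqref{eq:Sprime}, and its cost is
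\[
f(\omega):=\frac1n\,\E\big\|(\bX\omega)^\uparrow-\|\Theta^T\omega\|\,\xi^\uparrow\big\|^2.
\]
This formula defines $f$ on all of $\R^d$, with $f(t\omega)=t^2f(\omega)$ for $t\ge0$. As $\E R^2=1$, we get $\int_\Omega f(\omega)\,d\omega=\E f(g)$. The triangle inequality now gives
\begin{equation}\label{eq:step1}
S'(\Theta)\le\big\|(\bX g)^\uparrow-\|\Theta^Tg\|\,\xi^\uparrow\big\|_*
\le\big\|(\bX g)^\uparrow-\sigma\xi^\uparrow\big\|_*+A(\Theta),
\end{equation}
because $\xi$ is independent of $g$ and $\|\xi^\uparrow\|_*=1$.

\noindent{\bf Step 2: Replace the projections by independent Gaussians.}
Let $\bG:=\bX\bX^T/d$. Given $\bX$, both $\bX g$ and $\bG^{1/2}\zeta$ have law $\N(0,\bG)$. Both are independent of $\xi$, so the second may replace the first on the right of \eqref{eq:step1}. The rearrangement inequality $a^Tb\le(a^\uparrow)^Tb^\uparrow$ says that $\|a^\uparrow-b^\uparrow\|\le\|a-b\|$. Inserting $\sigma\zeta^\uparrow$, we therefore obtain
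\begin{equation}\label{eq:step2}
\big\|(\bX g)^\uparrow-\sigma\xi^\uparrow\big\|_*
\le\big\|(\bG^{1/2}-\sigma\bI_n)\zeta\big\|_*+\sigma\big\|\zeta^\uparrow-\xi^\uparrow\big\|_*.
\end{equation}
The eigenvalues $\lambda_i\ge0$ of $\bG$ satisfy $|\sqrt{\lambda_i}-\sigma|\le|\lambda_i-\sigma^2|/\sigma$. Also, each of the $n^2$ entries of $\bG-\sigma^2\bI_n$ has second moment at most $\sigma^4\varepsilon$, by the definition of $\varepsilon$. Hence
\begin{equation}\label{eq:gram}
\big\|(\bG^{1/2}-\sigma\bI_n)\zeta\big\|_*^2
=\frac1n\,\E\sum_{i=1}^n(\sqrt{\lambda_i}-\sigma)^2
\le\frac{\E\|\bG-\sigma^2\bI_n\|_F^2}{n\sigma^2}\le\sigma^2n\varepsilon.
\end{equation}

\noindent{\bf Step 3: Compare two sorted Gaussian samples.}
Among intervals of a given length, the centered one has the smallest integral of $|t|$. Thus $(b-a)^2\le4\int_a^b|t|\,dt$ for $a\le b$. Put
\[
D(t):=\#\{i:\zeta_i\le t\}-\#\{i:\xi_i\le t\}.
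\]
Since $\zeta^\uparrow$ and $\xi^\uparrow$ are sorted, exactly $|D(t)|$ indices $i$ satisfy $\min\{\zeta^\uparrow_i,\xi^\uparrow_i\}\le t<\max\{\zeta^\uparrow_i,\xi^\uparrow_i\}$. Summing over $i$ gives
\[
\|\zeta^\uparrow-\xi^\uparrow\|^2\le4\int_\R|t|\,|D(t)|\,dt.
\]
Now $D(t)$ is the difference of two independent binomial variables with the same law. By the tail bound $1-\Phi(|t|)\le\frac12e^{-t^2/2}$,
\[
\E[D(t)^2]=2n\,\Phi(t)(1-\Phi(t))\le ne^{-t^2/2}.
\]
So $\E|D(t)|\le\sqrt n\,e^{-t^2/4}$, and
\begin{equation}\label{eq:step3}
\|\zeta^\uparrow-\xi^\uparrow\|_*^2\le\frac4{\sqrt n}\int_\R|t|\,e^{-t^2/4}\,dt=\frac{16}{\sqrt n}.
\end{equation}
Combining \eqref{eq:step1}--\eqref{eq:step3} proves \eqref{eq:lemma}. \qed

\subsection{Proof for Theorem \ref{thm:main}}

We first minimize $A$. Since $\|\Theta^Tg\|=R\,\|\Theta^T\omega\|$, averaging over $R$ with \eqref{eq:R} and completing the square yields
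\[
A(\Theta)^2=\sigma^2(1-c_d^2)+\int_\Omega\big(\|\Theta^T\omega\|-\sigma c_d\big)^2d\omega.
\]
The integral vanishes if and only if $\Theta\Theta^T=\sigma^2c_d^2\,\bI_d$, which is condition \eqref{eq:theta}. So the matrices $\Theta^*$ are exactly the minimizers, and $A(\Theta^*)=\sigma\sqrt{1-c_d^2}$. Furthermore,
\[
1-c_d^2=\Var(R)\le\E[(R-1)^2]\le\E[(R^2-1)^2]=\frac2d.
\]

Next we bound $\varepsilon$. By \eqref{eq:weak}, $\E X=0$ and $|\Cov(X_i,X_j)|\le\sigma^2$,
\begin{align*}
\Var(\|X\|^2)&=\sum_{i,j=1}^d\Cov(X_i^2,X_j^2)\le2K\rho_\infty d,\\
\E[(X^TX')^2]&=\sum_{i,j=1}^d\Cov(X_i,X_j)^2\le2\sigma^2K\rho_\infty d.
\end{align*}
Thus $\varepsilon\le\kappa/d$. Taking $\Theta=\Theta^*$ and $n=\lceil d^{2/3}\rceil\le2d^{2/3}$ in Lemma~\ref{lem:coupling} gives \eqref{eq:main}. \qed

\section{Conclusion}

We have proved the asymptotic optimality theorem of Huang {\it et al.} with one explicit coupling, which matches a batch of projected data to a Gaussian sample by rank. The coupling keeps the whole data vector, so the unprojected loss needs no separate argument. The gamma-function factor in the generator is the mean length of a Gaussian direction. The resulting bound holds in every dimension, has explicit constants, and decays as $d^{-1/6}$.

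\appendices

\section{Proof of the lower bound in Remark \ref{rem:reverse}}\label{app:reverse}

Let $\Sigma:=\E[XX^T]$. The laws $\mu_\omega$ and $\nu_\omega^\Theta$ have second moments $\omega^T\Sigma\omega$ and $\|\Theta^T\omega\|^2$. By the triangle inequality in $L^2$, every coupling of them costs at least $(\sqrt{\omega^T\Sigma\omega}-\|\Theta^T\omega\|)^2$. Passing from $\omega$ to $g$ as in Step 1 and using the triangle inequality again,
\[
S(\Theta)\ge A(\Theta)-\Big(\E\big[(\sqrt{g^T\Sigma g}-\sigma)^2\big]\Big)^{1/2}.
\]
The variable $g^T\Sigma g$ has mean $\sigma^2$ and variance $2\|\Sigma\|_F^2/d^2=2\,\E[(X^TX')^2]/d^2\le2\sigma^4\varepsilon$. Since $|\sqrt s-\sigma|\le|s-\sigma^2|/\sigma$ for $s\ge0$, the subtracted term is at most $\sigma\sqrt{2\varepsilon}$. \qed

\section{Proof for Proposition \ref{prop:relu}}\label{app:relu}

Hoeffding's identity \cite{Lehmann} states that, for square-integrable $X$ and $Y$,
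\[
\Cov(X,Y)=\iint\big(\P(X\le s,Y\le t)-\P(X\le s)\P(Y\le t)\big)\,ds\,dt.
\]
If $Y$ is a nondecreasing function of $X$, the events $\{X\le s\}$ and $\{Y\le t\}$ are nested, so the integrand is as large as the marginals allow. Such a coupling therefore minimizes $\E[(X-Y)^2]$.

Below, $\pm$ is the sign of $\theta_2$, with either choice allowed at $\theta_2=0$. Since $\Phi^{-1}(F_\mu(X))\sim\N(0,1)$, the generator output has the law of $\theta_1+|\theta_2|H_\pm$, which is a nondecreasing function of $X$. We have $\E H_\pm=\pm1/\sqrt{2\pi}$ and $v:=\Var(H_\pm)=(\pi-1)/(2\pi)$. The optimal transport cost is thus
\[
\Big(\E X-\theta_1-\frac{\theta_2}{\sqrt{2\pi}}\Big)^2+v\Big(|\theta_2|-\frac{C_\pm}{v}\Big)^2+\Var(X)-\frac{C_\pm^2}{v}.
\]
With primes denoting an independent copy, $2C_\pm=\E[(X-X')(H_\pm-H'_\pm)]>0$, because $H_\pm$ is nondecreasing in $X$ and not almost surely constant. On each half-plane $\pm\theta_2\ge0$, both squares therefore vanish at exactly one point, where $\theta_2=\pm C_\pm/v$. The half-plane with the larger $C_\pm$ has the smaller minimum, and the two minima agree when $C_+=C_-$. \qed

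\end{document}
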